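\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title{The generalised entropy of percolation\\ as a bound on cluster fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Subcritical site percolation on $\Z^d$ belongs to a generalised exponential
family. Its entropy weights each cluster shape by $1/n$, where $n$ counts the
occupied and perimeter sites. It is shown that this entropy controls the actual
fluctuations of the model. Below the threshold, its Bregman divergence is a
lower bound for the large deviation cost of any distribution of shapes, up to
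a factor of order $\ln z\,\ln\ln z$, with $z$ the mean of $n$. At all
densities, including the critical one, the bound holds with a constant
depending only on $d$, once the weights are divided by a factor of order
$\ln n\,\ln\ln n$. Conversely, for large shapes and frequencies up to order
$1/n$, no bound made of one non-negative term per shape exceeds the divergence
by more than a constant factor. For bond percolation on any finite graph,
cluster counts obey the concentration bounds of independent Poisson variables,
up to a similar logarithmic factor.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The Boltzmann-Gibbs-Shannon entropy does two things. It selects equilibrium
states by a variational principle, and it measures how improbable a
fluctuation is. The first property extends to a wide class of entropy
functions. Following the work of Tsallis and collaborators \cite{T88,TMP98},
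Naudts \cite{N08} attached to each of them a generalised exponential family,
a Massieu function, escort probabilities and a metric. The second property is
not part of this formalism. It has to be established, or refuted, in a
concrete model.

The natural test is percolation. In \cite{N06,N08} it was found that the shape
of the cluster at the origin belongs to a generalised exponential family, with
entropy
\begin{equation}
I(p)=-\sum_a\frac{p_a\ln p_a}{s_a+t_a}.
\label{intro:ent}
\end{equation}
Here $s_a$ and $t_a$ are the numbers of occupied sites and of perimeter sites
of the shape $a$. This entropy was read off from the formula for the
probability of a single cluster. Does it say anything about the joint
behaviour of all clusters in a large sample?

The present paper answers this question. Up to logarithmic factors, the
Bregman divergence of (\ref{intro:ent}) is a lower bound for the cost of
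changing the distribution of shapes. The Massieu function then bounds the true
exponential moments, and the escort variance bounds the true variance. Below
the threshold, the logarithm can be taken to be that of the mean cluster size.
At and above the threshold it is that of the size of each cluster.

In probabilistic terms, the clusters fluctuate hardly more than an ideal gas.
For instance, in bond percolation on any finite graph, with any edge
probabilities, and for any real numbers $x_A$,
\begin{equation}
\Var\sum_{\text{clusters }A}x_A\;\le\;
C\;\Ex\sum_{\text{clusters }A}\Lambda(n_A)\,x_A^2 .
\label{intro:var}
\end{equation}
The constant $C$ is absolute, $n_A$ is the number of edges touching $A$, and
$\Lambda(n)$ grows like $\ln n\,\ln\ln n$. The Efron-Stein inequality
\cite{BLM} gives (\ref{intro:var}) with $n_A$ in place of $\Lambda(n_A)$, and
so loses a full power of the cluster size. The difficulty is that overlapping
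clusters exclude each other, while touching clusters attract each other
because they share part of their perimeter. Neither effect is small near the
threshold.

Fluctuations of cluster numbers were studied numerically in \cite{CSS}.
Central limit theorems for fixed observables hold at every density \cite{P01}.
On the complete graph the large deviations of all cluster sizes are known,
with a rate function that contains an entropy of Poisson type \cite{AKP}.
The bounds given here are of a different kind: they hold in finite volume and
for all additive observables at once.

The main tool is an entropy inequality. Its ancestors are the inequalities of
Shearer \cite{CGFS} and Finner \cite{F92}, and the tail bound of \cite{GLSS}.
These concern functions that depend on fixed sets of variables with bounded
overlap. Concentration bounds for decision forests \cite{BIL,AG} allow the
sets to be random, but lose powers of their size. Moreover, if every site
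explores its own cluster, then the overlap is as large as the cluster.
The inequality below counts each cluster only once, and allows the number of
clusters to be random.

Section 2 states the main theorem. Sections 3 to 5 contain the entropy
inequality. Section 6 treats very large subcritical clusters, and Section 7
completes the proof. In Section 8 a converse is proved. Sections 9 and 10
interpret the Massieu function and the escort probabilities, and bound the
fluctuations of the infinite cluster. Section 11 deals with arbitrary graphs,
and Section 12 with the logarithmic factor. Section 13 says what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The entropy of percolation}

Fix $d\ge2$ and put $r=2d+1$. Under the measure $\mu_q$, with $0<q<1$, each
site of $\Z^d$ is occupied with probability $q$, independently. The threshold
is denoted $q_c$.

A \emph{piece} $A$ is an event of one of two types. The first is that a given
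finite connected set $A^\circ$ is a cluster. Its support $\bar A$ consists of
$A^\circ$ and its perimeter. The second is that a given site $x$ is vacant.
In that case $A^\circ=\bar A=\{x\}$. Write $n_A=|\bar A|$. In any
configuration, a site lies in the support of at most $r$ pieces that occur.

A \emph{shape} $a$ is a class of pieces under translation. The vacant site has
$s_a=0$ and $t_a=1$. Put
\[
n_a=s_a+t_a,\qquad c_a=|A^\circ|=\max\{s_a,1\},
\qquad\text{so that}\quad c_a\le n_a\le rc_a .
\]
Let $\nu$ be a translation invariant probability measure on $\{0,1\}^{\Z^d}$.
The probability that the origin lies in $A^\circ$ for an occurring piece $A$
of shape $a$ is $p^\nu_a=c_a\nu(A)$. For $\nu=\mu_q$ it equals
$p_{q,a}=c_aq^{s_a}(1-q)^{t_a}$.

Introduce the notations
\[
\kappa(u\|v)=u\ln\frac uv-u+v,\qquad \varphi(y)=\kappa(y\|1).
\]
The Bregman divergence of the entropy (\ref{intro:ent}) is
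\begin{equation}
D(p\|p')=\sum_a\frac{\kappa(p_a\|p'_a)}{n_a}.
\label{ent:D}
\end{equation}
It is unchanged when affine terms are added to the entropy, and it makes sense
for unnormalised $p$. For $q<q_c$ the partition sum and the escort
probabilities of \cite{N06,N08} are
\[
z=\sum_an_ap_{q,a},\qquad P_{q,a}=\frac1z\,n_ap_{q,a}.
\]
The sum $z$ is finite because the mean cluster size is finite below $q_c$
\cite{AB,M86}. By convention, $z=\infty$ for $q\ge q_c$.

The ordinary relative entropy is denoted $R(\nu\|\mu)$. For translation
invariant $\nu$, let
\[
\bar R(\nu\|\mu_q)=\lim_{Q\uparrow\Z^d}\frac1{|Q|}R(\nu|_Q\,\|\,\mu_q|_Q),
\]
with the limit taken along cubes. This is the large deviation rate for a
sample of $\mu_q$ to look like a sample of $\nu$; see Chapter 15 of
\cite{G11}. Finally, for $x\ge0$ put
\[
\ell(x)=\ln\ln(x+e^e),\qquad \Lambda(x)=\ell(x)\ln(x+e).
\]

\begin{theorem}
\label{thm:main}
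There is a constant $C_d\ge1$, depending only on $d$, such that for all
$0<q<1$ and all translation invariant $\nu$
\begin{equation}
\sum_a\frac{\kappa(p^\nu_a\|p_{q,a})}{K_an_a}\le\bar R(\nu\|\mu_q),
\qquad K_a=C_d\,\Lambda(\min\{n_a,z\}).
\label{ent:main}
\end{equation}
In particular, if $q<q_c$ then
\[
D(p^\nu\|p_q)\le K\,\bar R(\nu\|\mu_q),\qquad K=C_d\,\Lambda(z).
\]
\end{theorem}

The proof takes up Sections 3 to 7. The letters $C$ and $c$ without index
denote positive absolute constants, which may change from line to line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Patterns}

Let $E$ be a finite set of sites. Each site $e$ carries a variable $\omega_e$,
with values in a finite set and with a strictly positive distribution $\mu_e$.
Let $\mu$ be the product of the $\mu_e$. A \emph{pattern} $A$ is the event
that the variables in a given set $\bar A\subset E$ take given values.

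\begin{definition}
A packing is a finite list of patterns $A_i$, with weights $w_i\ge0$, such
that
\begin{equation}
\sum_{i:\,e\in\bar A_i}w_i\one_{A_i}(\omega)\le1
\quad\text{for every site $e$ and every configuration $\omega$.}
\label{pat:pack}
\end{equation}
\end{definition}

Repetitions and empty supports are allowed. The condition involves only the
patterns that occur. A site may belong to the supports of arbitrarily many
patterns in the list. Any finite set of pieces is a packing, with weights
$1/r$.

\begin{theorem}
\label{thm:pat}
Consider a packing and a probability distribution $\nu$ on the configurations.
Put $k_i=|\bar A_i|$ and $y_i=\nu(A_i)/\mu(A_i)$. Then
\[
\sum_i w_i\,\frac{\kappa(\nu(A_i)\|\mu(A_i))}
{\Lambda\big(k_i/(1+\ln_+y_i)\big)}\le C\,R(\nu\|\mu),
\]
where $\ln_+=\max\{\ln,0\}$.
\end{theorem}

By continuity, it suffices to treat strictly positive $\nu$. This is assumed
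in Sections 4 and 5.

The proof reveals the variables one at a time, and needs only their one-site
marginals at each step. Passing in this way from first order estimates, valid
under all conditionings, to a global estimate is an idea familiar from
\cite{CHHL,CE}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One-site marginals}

Let $\nu_e$ be the marginal of $\nu$ at $e$. Put $\rho_e=\nu_e/\mu_e$ and
$R_e=R(\nu_e\|\mu_e)=\Ex_\mu\varphi(\rho_e)$.
Since $\varphi''(y)=1/y$, one has
\begin{equation}
\varphi(y)\ge\frac{(y-1)^2}{2\max\{1,y\}}.
\label{one:quad}
\end{equation}
For $\rho>0$ and $u=\min\{\rho-1,1\}$ it follows, by treating $\rho\le2$ and
$\rho\ge2$ separately, that
\begin{equation}
(1+\rho)u^2\le12\varphi(\rho),\qquad
0\le\rho-1-u\le8\varphi(\rho),\qquad
\ln\rho\le u+\frac{\varphi(\rho)}\rho .
\label{one:elem}
\end{equation}
Define functions of $\omega_e$ by
\[
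u_e=\min\{\rho_e-1,1\},\qquad X_e=u_e-\Ex_\mu u_e,\qquad
v_e=X_e^2+\Ex_\mu X_e^2 .
\]
From (\ref{one:elem}), $\Ex_\mu\rho_e=1$ and $|u_e|\le1$ one obtains
\begin{equation}
-8R_e\le\Ex_\mu u_e\le0,\qquad \Ex_\mu v_e+\Ex_\nu v_e\le CR_e .
\label{one:mom}
\end{equation}

Consider a pattern $A$, with $k=|\bar A|$ and $y=\nu(A)/\mu(A)$. In a sum over
$e\in\bar A$, functions of $\omega_e$ are evaluated at the value prescribed by
$A$. Put
\[
M=\sum_{e\in\bar A}X_e,\qquad V=\sum_{e\in\bar A}v_e,\qquad
Z_\theta(A)=\exp\big(\theta M-\tfrac12\theta^2V\big),
\]
\[
Z(A)=\sum_{e\in\bar A:\,v_e>0}v_e\sum_{j\in\Z}
\frac{Z_{2^j/\sqrt{v_e}}(A)+Z_{-2^j/\sqrt{v_e}}(A)}{1+j^2}.
\]
This is the method of mixtures for self-normalised sums \cite{PKL}. In
percolation, a sum like $M$ was used in \cite{AKN}. The \emph{budget} of $A$
is defined by
\[
\beta(A)=Z(A)+\sum_{e\in\bar A}
\Big[(1+y)(v_e+R_e)+y\,\frac{\varphi(\rho_e)}{\rho_e}\Big].
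\]

\begin{lemma}
\label{lem:budget}
There is an absolute constant $C_0$ such that every packing satisfies
\[
\sum_iw_i\mu(A_i)\beta(A_i)\le C_0\sum_{e\in E}R_e .
\]
\end{lemma}

\begin{proof}
Let $g_e\ge0$ be functions of $\omega_e$. Multiply (\ref{pat:pack}) by $g_e$,
integrate with respect to $\nu$, and sum over $e$. This gives
\[
\sum_iw_i\nu(A_i)\sum_{e\in\bar A_i}g_e\le\sum_e\Ex_\nu g_e .
\]
The same holds with $\mu$ in place of $\nu$. Now $\mu(A)y=\nu(A)$ and
$\Ex_\nu[\varphi(\rho_e)/\rho_e]=R_e$. Together with (\ref{one:mom}), this
bounds all terms of the budget other than $Z$.

For all real $x$ one has $\exp(x-x^2/2)\le1+x+x^2/2$. As $X_f$ has mean zero,
it follows that
\[
\Ex_\mu\exp\big(\theta X_f-\tfrac12\theta^2v_f\big)\le1
\]
for every site $f$ and every real $\theta$. Hence the measure
$\mu_f\exp(\theta X_f-\theta^2v_f/2)$ is bounded above by a probability
distribution $\mu'_f$. Also, $\theta X_e-\theta^2v_e/2\le1/2$ everywhere.

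Fix $e$ and a value $\xi$ of $\omega_e$. Put $\omega_e=\xi$ in
(\ref{pat:pack}), and integrate the other variables with respect to the
$\mu'_f$. The result is
\[
\sum_{i:\ A_i\text{ prescribes }\omega_e=\xi}
w_i\mu(A_i)Z_\theta(A_i)\le2\mu_e(\xi).
\]
Apply this with $\theta=\pm2^j/\sqrt{v_e(\xi)}$, multiply by
$v_e(\xi)/(1+j^2)$, and sum over $j$, $\xi$ and $e$. One finds
$\sum_iw_i\mu(A_i)Z(A_i)\le C\sum_e\Ex_\mu v_e\le C\sum_eR_e$.
\end{proof}

\begin{lemma}
\label{lem:M}
Let $A$ be a pattern with $k\ge1$, and put $Y=\max\{1,y\}$. Then
\[
YM^2\le C\,\big(\ell(k)+\ln Y\big)\,\beta(A).
\]
\end{lemma}

\begin{proof}
Note that $\beta(A)\ge YV+Z(A)$. So one may assume $M^2>V$. By the
Cauchy-Schwarz inequality, $M^2\le kV$. Therefore $V>0$, and $\theta^*=|M|/V$
lies between $V^{-1/2}$ and $(k/V)^{1/2}$.

The sites with $v_e\ge V/2k$ contribute at least $V/2$ to $V$. For each of
them $(2k)^{-1/2}\le\theta^*\sqrt{v_e}\le k^{1/2}$. Hence there is an integer
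$j$, with $|j|\le2+\log_2k$, for which $2^j/\sqrt{v_e}$ lies in
$[\theta^*/2,\theta^*]$. Let $\theta$ be this number, with the sign of $M$.
Then $\ln Z_\theta(A)\ge3M^2/8V$. Consequently,
\[
Z(A)\ge\frac V2\cdot\frac{\exp(3M^2/8V)}{1+(2+\log_2k)^2}.
\]
Take logarithms and use $\ln(Z/V)\le\ln Y+Z/(YV)$. This gives
\[
M^2\le CV\big(\ell(k)+\ln Y\big)+CZ(A)/Y,
\]
which implies the claim.
\end{proof}

Two consequences of (\ref{one:elem}) and (\ref{one:mom}) will also be needed:
\begin{align}
y\sum_{e\in\bar A}\ln\rho_e&\le yM+\beta(A),
\label{one:drift1}\\
y\sum_{e\in\bar A}\ln\rho_e-\sum_{e\in\bar A}(\rho_e-1)&\le(y-1)M+8\beta(A).
\label{one:drift2}
\end{align}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Induction on the number of sites}

\begin{definition}
A sequence $F_0,\dots,F_N$ of convex functions on $(0,\infty)$ is admissible
if $F_0(1)=0$ and if
\begin{equation}
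\sum_{e\in\bar A}\big[F_k(y)-\rho_eF_{k-1}(y/\rho_e)\big]\le\beta(A)/C_0
\label{ind:adm}
\end{equation}
for all $E$, $\mu$ and $\nu$, and for every pattern $A$ with $1\le k\le N$
sites.
\end{definition}

\begin{lemma}
\label{lem:ind}
Attach to each pattern $A_i$ of a packing an admissible sequence
$F^i_0,\dots,F^i_{k_i}$. Then
\[
\sum_iw_i\mu(A_i)F^i_{k_i}(y_i)\le R(\nu\|\mu).
\]
\end{lemma}

\begin{proof}
Call the left hand side $S$. If $E$ is empty then both sides vanish. Otherwise
argue by induction on $|E|$. Fix a site $e$. Let $\nu^\xi$ be the distribution
of the other variables, given $\omega_e=\xi$, and let $\mu^-$ be their product
distribution. The chain rule reads
\[
R(\nu\|\mu)=R_e+\sum_\xi\nu_e(\xi)R(\nu^\xi\|\mu^-).
\]
Given $\xi$, discard the patterns that prescribe another value at $e$, and
delete $e$ from the remaining supports. What is left is a packing on
$E\setminus\{e\}$. Apply the induction hypothesis to it, and average over
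$\xi$ with weights $\nu_e(\xi)$.

A pattern with $e\notin\bar A_i$ then contributes at least
$w_i\mu(A_i)F^i_{k_i}(y_i)$, by convexity. A pattern with $e\in\bar A_i$
survives for one value of $\xi$, and contributes exactly
$w_i\mu(A_i)\rho_eF^i_{k_i-1}(y_i/\rho_e)$. Therefore
\[
S-R(\nu\|\mu)\le\sum_{i:\,e\in\bar A_i}w_i\mu(A_i)
\big[F^i_{k_i}(y_i)-\rho_eF^i_{k_i-1}(y_i/\rho_e)\big]-R_e .
\]
The sum over $e$ of the right hand side is at most zero, by (\ref{ind:adm})
and Lemma \ref{lem:budget}. The left hand side does not depend on $e$. Hence
it is at most zero.
\end{proof}

\begin{lemma}
\label{lem:seq}
After multiplication by a small absolute constant, the following sequences are
admissible for every $N$.
\begin{enumerate}
\item $F_0=0$ and $F_k=\varphi/L_k$, where $L_k=\ell(k)h_k$ and
$h_k=1+\frac12+\dots+\frac1k$.
\item For any integer $j\ge\ell(N)$,
\[
G_k(y)=y\Big[\frac{\ln y}{\lambda_k}-\min\{k,j\}\Big]_+,
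\qquad\lambda_k=1+\sum_{j<m\le k}\frac1m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All these functions are convex, and $F_0(1)=G_0(1)=0$. It remains to bound the
left hand side of (\ref{ind:adm}) by $C\beta(A)$.

\emph{First sequence.} If $k=1$ then $y=\rho_e$, so that
$\varphi(y)\le\beta(A)$. Let $k\ge2$. One has
\[
\rho\,\varphi(y/\rho)=\varphi(y)-y\ln\rho+\rho-1,\qquad
k\Big(1-\frac{L_{k-1}}{L_k}\Big)\ge\frac1{h_k}.
\]
With (\ref{one:drift2}), the left hand side of (\ref{ind:adm}) is therefore at
most
\begin{equation}
\frac1{L_{k-1}}\Big[(y-1)M+8\beta(A)-\frac{\varphi(y)}{h_k}\Big].
\label{ind:first}
\end{equation}
Next, $(y-1)^2(1+\ln Y)/Y\le6\varphi(y)$. This follows from (\ref{one:quad})
when $\ln y\le2$, and from $\varphi(y)\ge y(\ln y-1)$ otherwise. Lemma
\ref{lem:M} then gives
\[
(y-1)M\le C\sqrt{\ell(k)\varphi(y)\beta(A)}
\le\frac{\varphi(y)}{h_k}+CL_k\beta(A).
\]
Since $L_k\le CL_{k-1}$, expression (\ref{ind:first}) is at most $C\beta(A)$.

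\emph{Second sequence.} One may assume $G_k(y)>0$. Dropping the positive part
in $G_{k-1}$ can only increase the left hand side of (\ref{ind:adm}).
If $k\le j$, each term is then at most
$y(\ln\rho_e-1)\le y\varphi(\rho_e)/\rho_e$, and the sum is at most
$\beta(A)$. If $k>j$, the sum is at most
\[
\frac1{\lambda_{k-1}}
\Big[y\sum_{e\in\bar A}\ln\rho_e-\frac{y\ln y}{\lambda_k}\Big].
\]
In this case $\ln y\ge j\ge\ell(k)$. So Lemma \ref{lem:M} gives
\[
yM\le C\sqrt{y\ln y\;\beta(A)}\le\frac{y\ln y}{\lambda_k}+C\lambda_k\beta(A).
\]
Now use (\ref{one:drift1}) and $\lambda_k\le2\lambda_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pat}]
Note that $\kappa(\nu(A)\|\mu(A))=\mu(A)\varphi(y)$. Patterns with empty
support contribute nothing. For each other pattern put
\[
t=\ln_+y,\qquad x=\frac k{1+t},\qquad \tau=\frac t{32\ln(x+e)}.
\]
By Lemma \ref{lem:ind}, it suffices to select a sequence from Lemma
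\ref{lem:seq}, with $N=k$, whose last member is at least
$c\varphi(y)/\Lambda(x)$ at the point $y$.

Suppose $\tau<\ell(k)$. Then $t\le32\Lambda(k)$, so that $x\ge c\sqrt k$ and
$L_k\le C\Lambda(x)$. The first sequence can be used.

Suppose $\tau\ge\ell(k)$. Take the second sequence, with
$j=\lceil\tau\rceil\le2\tau$. Because $t\ge1$, one has
$k/j\le64x\ln(x+e)$. Hence $\lambda_k\le1+\ln_+(k/j)\le8\ln(x+e)$.
It follows that
\[
G_k(y)\ge y(4\tau-2\tau)=\frac{y\ln y}{16\ln(x+e)}
\ge\frac{\varphi(y)}{16\Lambda(x)}.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large subcritical clusters}

Theorem \ref{thm:pat} loses little when a pattern is small, or when its
probability is raised by an exponentially large factor. Below the threshold,
the remaining clusters form a dilute gas. They are treated by the inductive
method for polymer models \cite{KP,D96}, adapted here to allow for attraction.

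In this Section $q<q_c$ and $\mu=\mu_q$. Put
\[
\epsilon=\frac1{32r^3z^2},\qquad n_0=\frac r{\epsilon^3}.
\]
Let $\mu_W$ be percolation with the sites of a set $W$ forced to be vacant.

\begin{lemma}
\label{lem:tail}
For every $W$ and every site $x$,
\[
\sum_{B:\ x\in\bar B,\ n_B>n_0}\mu_W(B)\,n_B\,e^{2\epsilon n_B}
\le\frac\epsilon4 .
\]
\end{lemma}

\begin{proof}
We use the tree graph bound of Aizenman and Newman \cite{AN}, in its form for
sites. Write $x\to x'$ if there is a path from $x$ to $x'$ whose sites, except
possibly $x$, are occupied. Let $N_x$ be the number of such $x'$. Then
$\chi=\Ex N_x\le1+2dz\le rz$.

If $x\to x_1,\dots,x\to x_m$, these connections are realised by one of at most
$2^mm!$ rooted binary trees with $m$ labelled leaves. Its $2m-1$ branches,
possibly of length zero, are connections that use disjoint sets of occupied
sites. The inequality of van den Berg and Kesten \cite{BK}, summed over the
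positions of the nodes, gives $\Ex N_x^m\le m!\,(2\chi^2)^m$. Hence
$\Ex\exp(8\epsilon rN_x)\le2$.

Emptying $W$ only shrinks clusters. So a cluster $B$ of the emptied
configuration that contains $x'$ has $n_B\le rN_{x'}$. If $x\in\bar B$, then
the cluster contains $x$ or a neighbour of $x$. Finally, for $n>n_0$,
\[
ne^{2\epsilon n}\le\frac{e^{4\epsilon n}}{2\epsilon}
\le\frac{e^{8\epsilon n}}{2\epsilon\cdot4\epsilon n_0}
=\frac{\epsilon}{8r}\,e^{8\epsilon n}.
\]
The sum is therefore at most $r\cdot2\cdot\epsilon/8r$.
\end{proof}

\begin{lemma}
\label{lem:gas}
Let $\cal F$ be a finite set of pieces with $n_A>n_0$, and let
$-1<b_A\le e^{\epsilon n_A}$. Then
\[
\ln\Ex_\mu\prod_{A\in\cal F}(1+b_A\one_A)
\le\sum_{A\in\cal F}\mu(A)\big(b_A+\tfrac12b_A^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Xi_W(b)$ be the expectation of the product under $\mu_W$. Given that the
cluster $B$ occurs, the other clusters are those of the configuration in which
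$\bar B$ is emptied. Therefore
\begin{equation}
\frac{\partial\Xi_W}{\partial b_B}=\mu_W(B)\,\Xi_{W\cup\bar B}.
\label{gas:der}
\end{equation}
For $0\le t\le1$, let ${\cal B}_t$ be the set of vectors $b'$ with each $b'_A$
between $0$ and $tb_A$. Let $m(t)$ be the maximum of
$|\ln(\Xi_{W\cup\{x\}}(b')/\Xi_W(b'))|$ over all $W$, $x$ and
$b'\in{\cal B}_t$. Only finitely many sites matter. So $m$ is continuous, and
$m(0)=0$.

Suppose $m(t)\le\epsilon$. By (\ref{gas:der}), the derivative of $\ln\Xi_W$
with respect to $b_B$ is bounded on ${\cal B}_t$ by
$\mu_W(B)e^{\epsilon n_B}$. Let $X$ be a set of sites. The functions $\Xi_W$
and $\Xi_{W\cup X}$ coincide once all $b'_B$ with $\bar B\cap X\ne\emptyset$
are put to zero. Integrating the derivatives, one obtains
\begin{equation}
\Big|\ln\frac{\Xi_{W\cup X}(b')}{\Xi_W(b')}\Big|
\le\sum_{B\in{\cal F}:\ \bar B\cap X\ne\emptyset}|b'_B|\,
\big[\mu_W(B)+\mu_{W\cup X}(B)\big]e^{\epsilon n_B}.
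\label{gas:ratio}
\end{equation}
For $X=\{x\}$, Lemma \ref{lem:tail} bounds this by $\epsilon/2$. Thus
$m(t)\le\epsilon$ implies $m(t)\le\epsilon/2$. By continuity,
$m(1)\le\epsilon$, and (\ref{gas:ratio}) holds on all of ${\cal B}_1$.

Put $\zeta_A=\Xi_{\bar A}(tb)/\Xi_\emptyset(tb)$. Then
\[
\frac{\rm d}{{\rm d}t}\ln\Xi_\emptyset(tb)=\sum_Ab_A\mu(A)\zeta_A,
\qquad|\zeta_A-1|\le e^{\epsilon n_A}|\ln\zeta_A| .
\]
Define $T(A,B)=\mu(A)[\mu(B)+\mu_{\bar A}(B)]$ if $\bar A$ meets $\bar B$, and
$T(A,B)=0$ otherwise. This kernel is symmetric, because for $A\ne B$ the
product $\mu(A)\mu_{\bar A}(B)$ is the probability that both pieces occur.
Use (\ref{gas:ratio}) with $W=\emptyset$ and $X=\bar A$, and integrate over
$t$. This gives
\begin{align*}
\ln\Xi_\emptyset(b)-\sum_Ab_A\mu(A)
&\le\frac12\sum_{A,B}T(A,B)\,|b_Ab_B|\,e^{\epsilon(n_A+n_B)}\\
&\le\frac12\sum_A\frac{b_A^2}{n_A}\sum_BT(A,B)\,n_B\,e^{2\epsilon n_B}.
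\end{align*}
The second step uses $2uv\le u^2+v^2$ and the symmetry of $T$. Apply Lemma
\ref{lem:tail} at each of the $n_A$ sites of $\bar A$. The inner sum is then
at most $n_A\mu(A)\epsilon/2$, which is more than sufficient.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main theorem}

Recall the variational formula
\begin{equation}
\ln\Ex_\mu e^F=\max_\nu\big[\Ex_\nu F-R(\nu\|\mu)\big].
\label{proof:DV}
\end{equation}
Theorem \ref{thm:main} has a finite volume version, in which $\nu$ need not be
translation invariant. Write $K_A=K_a$ for a piece $A$ of shape $a$.

\begin{proposition}
\label{prop:finite}
The constant $C_d$ can be chosen so that the following holds for all $0<q<1$.
Let $E\subset\Z^d$ be finite, and let $\mu$ be the restriction of $\mu_q$ to
$E$. Then every probability distribution $\nu$ on $\{0,1\}^E$ satisfies
\[
\sum_{A:\,\bar A\subset E}\frac{\kappa(\nu(A)\|\mu(A))}{K_A}\le R(\nu\|\mu).
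\]
\end{proposition}

\begin{proof}
One may assume that $\nu$ is strictly positive. Abbreviate the numerators by
$\kappa_A$ and the right hand side by $R$, and put $y_A=\nu(A)/\mu(A)$.
Theorem \ref{thm:pat}, with weights $1/r$, gives
\begin{equation}
\sum_A\frac{\kappa_A}{\Lambda(n_A)}\le CrR .
\label{proof:all}
\end{equation}
This settles the case $q\ge q_c$.

Let $q<q_c$. Let $\cal F$ consist of the pieces with $n_A>n_0$ and
$y_A\le e^{\epsilon n_A}$. Every other piece has $n_A/(1+\ln_+y_A)\le n_0$.
So Theorem \ref{thm:pat} gives
$\sum_{A\notin\cal F}\kappa_A\le Cr\Lambda(n_0)R$.
For $A\in\cal F$ put $b_A=\sqrt{y_A}-1$, so that $b_A+b_A^2/2=(y_A-1)/2$.
Then (\ref{proof:DV}) and Lemma \ref{lem:gas} imply
\[
\frac12\sum_{A\in\cal F}\nu(A)\ln y_A
\le R+\frac12\sum_{A\in\cal F}\big[\nu(A)-\mu(A)\big].
\]
This says that $\sum_{A\in\cal F}\kappa_A\le2R$. Since $n_0$ is $z^6$ times a
constant depending on $d$, it follows that $\sum_A\kappa_A/\Lambda(z)$ is at
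most $R$ times such a constant. Add this bound to (\ref{proof:all}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take for $E$ a cube, and keep finitely many shapes. Each of them has
$(1+o(1))|E|$ translates inside $E$. For each translate
\[
\kappa(\nu(A)\|\mu_q(A))=\frac{\kappa(p^\nu_a\|p_{q,a})}{c_a}
\ge\frac{\kappa(p^\nu_a\|p_{q,a})}{n_a}.
\]
Divide by $|E|$, let the cube grow, and then include all shapes.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maximality}

Could another generalised entropy give a better bound? For any entropy that is
a sum of concave functions of the $p_a$, the Bregman divergence from $p_q$ has
the form $\sum_a\psi_a(p_a)$, with $\psi_a\ge0$. The next result covers all
expressions of this form. Note that $p_{q,a}$ is exponentially small in $n_a$,
so the stated range of frequencies extends far beyond the equilibrium value.

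\begin{theorem}
\label{thm:max}
Fix $0<q<1$. Let $\psi_a\ge0$ be functions on $[0,1]$ such that
$\sum_a\psi_a(p^\nu_a)\le\bar R(\nu\|\mu_q)$ for every translation invariant
$\nu$. Then, for all but finitely many shapes $a$,
\[
\psi_a(u)\le3r\,\frac{\kappa(u\|p_{q,a})}{n_a}
\qquad\text{whenever}\quad0\le u\le\frac1{2rn_a}.
\]
\end{theorem}

\begin{proof}
Fix a piece $A$ of shape $a$. Put $n=n_a$ and $\rho=\mu_q(A)$. As
$\rho\le\max\{q,1-q\}^n$, all but finitely many shapes satisfy
$n^2\rho\le1/32$. Assume this. Let $J(v)$ be the infimum of
$\bar R(\nu\|\mu_q)$ under the constraint $\nu(A)=v$. Then
$\psi_a(u)\le J(u/c_a)$. It suffices to show that
\begin{equation}
J(v)\le3\kappa(v\|\rho)\qquad\text{for }0\le v\le1/2n^2 .
\label{max:goal}
\end{equation}

The variational principle for lattice systems states that
\[
\pi(f):=\lim_{Q\uparrow\Z^d}\frac1{|Q|}
\ln\Ex\exp\Big(f\sum_{x\in Q}\one_{A+x}\Big)=\sup_v\,[fv-J(v)].
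\]
Moreover, $\bar R$ is affine and lower semicontinuous on the compact set of
translation invariant measures. For both facts see Chapter 15 of \cite{G11}.
So $J$ is convex and lower semicontinuous, and $J(v)=\sup_f[fv-\pi(f)]$.
Jensen's inequality gives $\pi(f)\ge f\rho$. Hence only $f$ with the sign of
$v-\rho$ need be considered. The support of a translate of $A$ meets at most
$n^2$ such supports, its own included.

Let $v\ge\rho$ and $b=e^f-1\ge0$. Expand $\prod_{x\in Q}(1+b\one_{A+x})$, and
keep only the terms in which the supports are disjoint. With
$N=\lfloor|Q|/n^2\rfloor$, there are at least $n^{2j}\binom Nj$ such terms of
degree $j$. Therefore $\pi(f)\ge n^{-2}\ln(1+n^2\rho b)$. The Legendre
transform of this lower bound gives
\[
J(v)\le\kappa(v\|\rho)+n^{-2}\kappa(1-n^2v\|1-n^2\rho)
\le\kappa(v\|\rho)+2n^2(v-\rho)^2 .
\]
Here $\kappa(u\|u')\le(u-u')^2/u'$ was used. By (\ref{one:quad}),
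$\kappa(v\|\rho)\ge(v-\rho)^2/2v\ge n^2(v-\rho)^2$. This proves
(\ref{max:goal}) for $v\ge\rho$.

Let $v\le\rho$ and $t=1-e^f\in[0,1)$. Mark each translate independently with
probability $t$. The expectation in the definition of $\pi(f)$ is the
probability that no marked translate occurs. The local lemma
\cite[Lemma 5.1.1]{AS} bounds it from below by $(1-\eta)^{|Q|}$, provided that
$t\rho\le\eta(1-\eta)^{n^2}$. Put $\gamma=n^2t\rho\le t/32$. The condition
holds for $\eta=t\rho(1+4\gamma)$, because
$(1+4\gamma)(1-\gamma-4\gamma^2)\ge1$. Hence
\[
\pi(f)\ge-\eta-\eta^2\ge-t\rho(1+6\gamma)\ge-\rho(t+t^2/4)
\ge2\rho\,(e^{f/2}-1).
\]
The Legendre transform now gives $J(v)\le2\kappa(v\|\rho)$.
\end{proof}

At fixed $q<q_c$, Theorems \ref{thm:main} and \ref{thm:max} match up to a
constant factor, for the shapes and frequencies covered by the latter. In this
sense (\ref{ent:D}) is the largest divergence that bounds the large deviations
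of the cluster shapes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Thermodynamics}

Let the Hamiltonian $H$ be a bounded function of the shape. Denote by $a_x$
the shape at the site $x$, and put $H(a_x)=0$ if $x$ lies in an infinite
cluster. The energy of a finite non-empty set $Q\subset\Z^d$ is
\[
H_Q=\sum_{x\in Q}H(a_x).
\]
For $q<q_c$, the function $-D(p\|p_q)$ is the entropy (\ref{intro:ent}), with
affine terms added so that it is maximal at $p_q$. Following \cite{N08},
introduce its Massieu function and its thermodynamic entropy,
\[
\Phi(\theta)=\sup_p\big[-D(p\|p_q)-\theta\langle p,H\rangle\big],\qquad
S(U)=\inf_\theta\big[\Phi(\theta)+\theta U\big].
\]
The supremum is over probability distributions on the shapes, and
$\langle p,H\rangle=\sum_ap_aH(a)$. Both functions are determined by the
distribution of a single cluster.

\begin{theorem}
\label{thm:thermo}
For all $0<q<1$, all bounded $H$ and all finite non-empty $Q$,
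\begin{equation}
\frac1{|Q|}\ln\Ex\,e^{H_Q}
\le\sum_a\frac{p_{q,a}}{K_an_a}\big(e^{K_an_aH(a)}-1\big).
\label{th:mgf}
\end{equation}
If $q<q_c$ and $K=C_d\Lambda(z)$, then for all real $\theta$
\begin{equation}
\frac K{|Q|}\ln\Ex\,e^{-\theta H_Q/K}\le\Phi(\theta),
\label{th:massieu}
\end{equation}
and for $U\le\langle p_q,H\rangle$
\begin{equation}
\mu_q\big(H_Q\le U|Q|\big)\le e^{|Q|S(U)/K}.
\label{th:einstein}
\end{equation}
For $U\ge\langle p_q,H\rangle$ the same bound holds for the event
$H_Q\ge U|Q|$.
\end{theorem}

\begin{proof}
Let $x_A$ be real numbers, finitely many of which are non-zero. Insert
Proposition \ref{prop:finite} into (\ref{proof:DV}), and maximise over each
$\nu(A)$ separately. This gives
\begin{equation}
\ln\Ex\exp\sum_Ax_A\one_A
\le\sum_A\frac{\mu_q(A)}{K_A}\big(e^{K_Ax_A}-1\big).
\label{th:poisson}
\end{equation}
If $H$ has finite support, take $x_A=|A^\circ\cap Q|\,H(a)$. By convexity,
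\[
e^{K_ax_A}-1\le\frac{|A^\circ\cap Q|}{n_a}\big(e^{K_an_aH(a)}-1\big).
\]
The sum of $|A^\circ\cap Q|$ over the pieces of shape $a$ equals $c_a|Q|$.
This proves (\ref{th:mgf}) for such $H$. The general case follows by
truncation, since $H_Q$ is bounded and the terms on the right are at least
$-p_{q,a}$.

Let $q<q_c$. The right hand side of (\ref{th:mgf}) is non-decreasing in each
$K_a$. So $K_a$ may be replaced by $K$. All clusters are finite, so adding a
constant $\alpha$ to $H$ adds $\alpha|Q|$ to $H_Q$. Apply (\ref{th:mgf}) to
$-(\alpha+\theta H)/K$. The left hand side of (\ref{th:massieu}) is then at
most
\begin{equation}
\alpha+\sum_a\frac{p_{q,a}}{n_a}\big(e^{-n_a(\alpha+\theta H(a))}-1\big).
\label{th:alpha}
\end{equation}
Let $\Psi(m)$ be the supremum that defines $\Phi(\theta)$, taken instead over
$p\ge0$ with total mass $m>0$. This function is finite and concave. Choose for
$\alpha$ the slope of a supporting line at $m=1$. Then
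\[
\Phi(\theta)=\alpha+\sup_{m>0}\,[\Psi(m)-\alpha m].
\]
The last supremum carries no normalisation constraint. It can be computed term
by term, by varying finitely many $p_a$ away from $p_{q,a}$. The result is
(\ref{th:alpha}), which proves (\ref{th:massieu}).

The tail bounds follow from Markov's inequality. Values of $\theta$ with the
wrong sign do not lower the infimum that defines $S(U)$, because $\Phi(0)=0$
and $\Phi(\theta)\ge-\theta\langle p_q,H\rangle$.
\end{proof}

Inequality (\ref{th:einstein}) is Einstein's fluctuation formula for the
generalised entropy, in the form of an upper bound and with the factor $K$.
It has no boundary term, whatever the form of $Q$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Escort probabilities}

For $q<q_c$, let $\sigma=\langle P_q,H^2\rangle-\langle P_q,H\rangle^2$ be the
escort variance of $H$. In \cite{N06,N08} the product $z\sigma$ appears as a
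susceptibility and as the metric tensor. It also bounds the fluctuations of
the energy.

\begin{theorem}
\label{thm:var}
For all $0<q<1$, all bounded $H$ and all finite $Q$,
\begin{equation}
\Var H_Q\le|Q|\sum_aK_an_ap_{q,a}H(a)^2 .
\label{esc:var}
\end{equation}
If $q<q_c$ then $\Var H_Q\le C_d\Lambda(z)\,z\sigma\,|Q|$.
\end{theorem}

\begin{proof}
The two sides of (\ref{th:poisson}) agree to first order in the $x_A$.
The second order gives
\[
\Var\sum_Ax_A\one_A\le\sum_AK_A\mu_q(A)x_A^2 .
\]
Take $x_A$ as before, and use $|A^\circ\cap Q|^2\le n_a|A^\circ\cap Q|$.
Truncation then gives (\ref{esc:var}). For the second statement, replace $H$
by $H-\langle P_q,H\rangle$.
\end{proof}

Above the threshold, the choice $H=1$ counts the sites outside the infinite
cluster. The covariances of the events $x\leftrightarrow\infty$ are
non-negative, by the Harris inequality. Letting $Q$ grow in (\ref{esc:var}),
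one finds for every $q>q_c$
\[
\sum_{x\in\Z^d}\operatorname{Cov}
\big(\one_{0\leftrightarrow\infty},\one_{x\leftrightarrow\infty}\big)
\le C_d\sum_an_a\Lambda(n_a)\,p_{q,a}.
\]
So the density fluctuations of the infinite cluster are bounded by the mean
size of the finite clusters, with a logarithmic correction. The constant does
not deteriorate as $q$ decreases to $q_c$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Arbitrary graphs}

Theorem \ref{thm:pat} does not involve the geometry of the lattice. Consider
independent bond percolation on a finite graph, with edge probabilities in
$(0,1)$ that may all be different. For a connected subgraph $A$, let $\one_A$
indicate that $A$ is an open cluster. Let $\mu(A)$ be the probability of this
event, and $n_A$ the number of edges with an endpoint in $A$.

\begin{theorem}
There is an absolute constant $C$ such that, with $K_A=C\Lambda(n_A)$, all
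real numbers $x_A$ satisfy
\[
\ln\Ex\exp\sum_Ax_A\one_A\le\sum_A\frac{\mu(A)}{K_A}\big(e^{K_Ax_A}-1\big).
\]
In particular, (\ref{intro:var}) holds.
\end{theorem}

\begin{proof}
The event that $A$ is a cluster is a pattern on $n_A$ edges. An edge touches
at most two clusters. So these patterns form a packing, with weights $1/2$.
Insert Theorem \ref{thm:pat} into (\ref{proof:DV}), as in the proof of
(\ref{th:poisson}). The variance bound is the second order term.
\end{proof}

The right hand side belongs to an ideal gas, in which the copies of $A$ arrive
in independent Poisson clumps of size $K_A$. For example, let $N$ count the
clusters in an arbitrary family with $n_A\le n$. Then Markov's inequality
gives
\[
\operatorname{Prob}(N\ge u)\le
\exp\Big(-\frac{\kappa(u\|\Ex N)}{C\Lambda(n)}\Big)
\qquad\text{for }u\ge\Ex N,
\]
and the same bound for the event $N\le u$ when $0\le u\le\Ex N$. So $N$ is
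concentrated as soon as its mean is large compared with $\Lambda(n)$.
The family need not be monotone. It may consist, for instance, of the clusters
with exactly $n$ incident edges.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The logarithmic factor}

In Shearer's inequality the sizes of the supports play no role. For general
packings some dependence on the size is unavoidable.

\begin{proposition}
For infinitely many $k$ there are a packing, with supports of at most $k$
sites, and a distribution $\nu\ne\mu$, such that
\[
\sum_iw_i\,\kappa(\nu(A_i)\|\mu(A_i))\ge c\,\ln\ln k\;R(\nu\|\mu).
\]
\end{proposition}

\begin{proof}
Fix a large integer $L$, and put $k_j=L^{4j}$ for $1\le j\le L$. Let $t$ be
the level that a standard normal variable exceeds with probability $1/L$.
Let $\mu$ be uniform on $\{-1,1\}^N$, with $N$ very large. For a pattern on
$k_j$ sites, let $\Sigma$ be the sum of its values divided by $\sqrt{k_j}$.
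Take all such patterns with $t\le\Sigma\le L/2$, with weight
$1/\binom{N-1}{k_j-1}$.

Fix $e$ and $\omega$, and let $m$ be the mean of $\omega$ outside $e$. The
contribution of size $k_j$ to the left hand side of (\ref{pat:pack}) is the
probability that $t\le\Sigma\le L/2$ on a random support containing $e$.
Up to an error $O(k_j^2/N)$, the other values on this support are independent
signs with mean $m$. If $|m|\sqrt{k_j}<1/L$, the probability is $O(1/L)$, by
the Berry-Esseen theorem. If $|m|\sqrt{k_j}\ge L$, it is $O(1/L^2)$, by
Chebyshev's inequality. At most one $j$ is in neither case. Dividing the
weights by an absolute constant therefore gives a packing.

Let $\nu$ make the signs independent with mean $\delta$, and let $\delta\to0$.
Then $R(\nu\|\mu)\sim N\delta^2/2$ and
$\varphi(y)\sim\delta^2k_j\Sigma^2/2$. Under $\mu$, the event
$t\le\Sigma\le L/2$ has probability at least $1/2L$ for each $j$, again by the
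Berry-Esseen theorem. With the original weights, the sum in the statement is
thus asymptotically at least $N\delta^2t^2/4$. Finally,
$t^2\sim2\ln L\sim2\ln\ln k_L$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

The entropy (\ref{intro:ent}) was introduced because it turns percolation into
a generalised exponential family. Theorems \ref{thm:main} and \ref{thm:max}
give a second reason for it, which does not refer to the dependence on $q$.
At each fixed subcritical density, a multiple of its divergence bounds the
large deviation rate from below. For large shapes and frequencies up to order
$1/n_a$, no other generalised entropy improves on it by more than a constant
factor. The Massieu function, the thermodynamic entropy and the escort
variance thereby become bounds on quantities that can be measured in a sample.

The results have two limitations. First, they are inequalities. The divergence
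(\ref{ent:D}) is not the exact rate function. It ignores, for example, the
geometric obstructions to filling the lattice with copies of one shape.

Second, it is not known whether $K_a$ can be replaced by a constant that
depends only on $d$. The divergence (\ref{ent:D}) itself would then be a bound
at all densities, including $q_c$. The example of Section 12 shows that this
cannot follow from condition (\ref{pat:pack}) alone. That example uses very
small weights, however, and does not decide the question for percolation.
For general packings the best possible factor lies between $\ln\ln k$ and
$\ln k\,\ln\ln k$, up to constants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
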